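# How Many Examples Must Be Retained in Non-Separable Classification Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a training set is not separable, every example is a Potential Support Vector, and none can be discarded if retraining must be exact. This paper determines how many must be retained to preserve generalization. A learner reads $n$ independent examples from $\mathbb R^d\times\{\pm1\}$ once, with $d\ge2$ fixed, and keeps at most $n^\beta$ examples and counters, $0<\beta\le1$. We prove that its smallest possible worst-case error probability, in excess of that of the best hyperplane, is $n^{-\rho+o(1)}$, where**

$$\rho=\min\left\{\frac12,\ \frac{2d+\beta(d^2+1)}{2d(d+1)}\right\}.$$

**Hence the error exponent of batch training is attainable exactly when $\beta\ge d(d-1)/(d^2+1)$. The lower bound applies to arbitrary summaries of the data and to arbitrary output classifiers, and it persists at every fixed positive noise level. The upper bound is attained by an explicit discarding procedure. Only the memory carried from one example to the next is restricted, not the computation.**

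***Index Terms*—Non-separable datasets, Data discarding, Potential Support Vectors, Agnostic learning, Memory–sample trade-offs, Radon transform.**

## I. Introduction

An incrementally trained classifier must decide which observations to forget before seeing the remaining ones. For Support Vector Machines (SVMs) and separable data, Varagnolo, Del Favero, Dinuzzo, Schenato and Pillonetto [1] characterized the observations that may matter later, which they called Potential Support Vectors (PSVs). They also noted that without separability every observation is a PSV. For that case they proposed a heuristic and evaluated it by its test error. This suggests measuring the cost of discarding by the error probability of the final classifier.

Earlier work on this cost falls into two groups. The first gives algorithms. For separable data, learners that store few examples were studied in [2], [3], and boosting by filtering [4] reaches error $n^{-1+o(1)}$ with polylogarithmic storage. For non-separable data one can maintain an $\varepsilon$-approximation for halfspaces, of size about $\varepsilon^{-2d/(d+1)}$ [5], [6]. This preserves the batch rate $n^{-1/2}$ with about $n^{d/(d+1)}$ examples.

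The second group gives lower bounds. The results on linear prediction in [7], [8] concern memory that grows with the dimension, and [9] concerns the SVM objective. The method of Raz [10], [11] gives general memory–sample bounds; for labels with bias $\eta$, the memory bound obtained from it in [12] is proportional to $1/\eta$. Dagan and Shamir [13] bound the product of memory and sample size, for a bias that is polynomially small in the number of hypotheses. To our knowledge, the following has remained open, even in the plane.

**Question 1** *Without separability, how many examples must be retained to generalize as well as batch training, and how much is lost by retaining fewer?*

We answer both parts in every fixed dimension $d\ge2$, in the worst case over distributions and up to factors $n^{o(1)}$. In the plane, for instance, $n^{2/5+o(1)}$ examples are necessary and sufficient.

Sec. II fixes the notation and Sec. III states the result. Sec. IV develops the lower bound, and Sec. V the matching procedure. Sec. VI concludes. The proofs are in the Appendix.

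## II. Notation

- $d\ge2$ is fixed, and $\mu:=(d^2+1)/(2d)$.
- $c,C$ are positive constants that depend only on $d$ and may change between occurrences. The same applies to $O(\cdot)$.
- $\zeta=(\boldsymbol x,y)\in\mathbb R^d\times\{\pm1\}$ is an example, and $\boldsymbol x=(\boldsymbol x',x_d)$ with $\boldsymbol x'\in\mathbb R^{d-1}$.
- $n$ is the length of the stream, and $\Lambda:=\lceil\log_2(n+1)\rceil$.
- A linear classifier is a map $\boldsymbol x\mapsto\operatorname{sign}(\boldsymbol w^T\boldsymbol x+b)$, with $\operatorname{sign}0=+1$.
- $R_P(f):=P(f(\boldsymbol x)\ne y)$, and $R_P^*$ is the infimum of $R_P$ over linear classifiers.

## III. Classification with Bounded Storage

**Definition 2** A *learner* reads $\zeta_1,\dots,\zeta_n$, updates a state $Z_t=F_t(Z_{t-1},\zeta_t)$, and outputs a classifier $\hat f$ determined by $Z_n$. The initial state and all the maps may depend on $n$ and on an independent random seed. The maps are arbitrary measurable functions, and $\hat f$ need not be linear.

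The learner *has $s$ bits* if each state ranges over at most $2^s$ values. It *has budget $M$* if each state consists of $M\Lambda$ bits and a list of at most $M$ examples, taken from the previous list and the current example.

**Definition 3** For independent examples with law $P$, let

$$\mathcal E_d(n,M):=\inf_{\text{learners with budget }M}\ \sup_P\ \big(\mathbb E\,R_P(\hat f)-R_P^*\big).$$

**Theorem 4** *For every fixed $d\ge2$ and $\beta\in(0,1]$, as $n\to\infty$,*

$$\mathcal E_d(n,\lceil n^\beta\rceil)=n^{-\rho(\beta)+o(1)},\qquad \rho(\beta)=\min\left\{\frac12,\ \frac{1+\mu\beta}{d+1}\right\}.\tag{1}$$

*In particular, $\rho(\beta)=1/2$ if and only if $\beta\ge\beta^*:=d(d-1)/(d^2+1)$.*

| $d$ | $\rho(\beta)$ for $\beta\le\beta^*$ | $\beta^*$ | storage exponent of [5], [6] |
|---|---|---|---|
| 2 | $(4+5\beta)/12$ | $2/5$ | $2/3$ |
| 3 | $(3+5\beta)/12$ | $3/5$ | $3/4$ |
| 5 | $(5+13\beta)/30$ | $10/13$ | $5/6$ |

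Table I. Error and storage exponents.

Empirical risk minimization on the first $n^\beta$ examples has error exponent $\beta/2$, and $\rho(\beta)\le\beta/2+1/(d+1)$. So, in the worst case, no discarding rule gains more than $1/(d+1)$ in the exponent over ignoring the rest of the stream.

The contrast with separable data appears at any noise level.

**Corollary 5** *For every fixed $\nu\in(0,1)$, (1) still holds when the supremum in Def. 3 is restricted to laws with $R_P^*\le\nu$.*

These statements concern error probability. They do not concern the regularized hinge risk, which stochastic gradient methods can minimize without storing examples.

## IV. A Limit for Every Discarding Rule

**Proposition 6** *Let $n\ge n_0(d)$ and $1\le s\le n$. For every learner with $s$ bits there is a law $P$ such that*

$$\mathbb E\,R_P(\hat f)-R_P^*\ \ge\ c\,\Lambda^{-18}\,(n s^{\mu})^{-1/(d+1)}.$$

*This law is supported on a set of at most $n^C$ examples, which depends only on $d,n,s$.*

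### A. Hidden slabs

Replacing $s$ by $\max\{s,\Lambda^{20}\}$, we assume $\Lambda^{20}\le s\le n$ throughout the construction. Set

$$\eta:=s^{-(d-1)/(2d)},\qquad \frac1\delta:=\left\lceil\big(n\,s^{1/d}\Lambda^{7d+9}\big)^{1/(d+1)}\right\rceil.\tag{2}$$

Then $\eta\le\Lambda^{-5}$, $(\eta^2s)^d=s$, and $\delta\ge1/n$ for large $n$.

Let $\Theta:=\{\delta,2\delta,\dots,1\}^d$ and $K:=|\Theta|=\delta^{-d}$. For $\theta=(\boldsymbol\theta',\theta_d)\in\Theta$ put

$$\ell_\theta(\boldsymbol x):=x_d-\boldsymbol\theta'^T\boldsymbol x'-\theta_d .$$

Fix two nonzero smooth functions. The first, $\chi$, has compact support in $(-1,1)$, and $\psi:=\chi^{(d)}$ satisfies $|\psi|\le1$. The second, $\omega$, has compact support in $(0,1)^{d-1}$ and values in $[0,1]$. Define

$$g_\theta(\boldsymbol x):=\omega(\boldsymbol x')\,\psi\big(\ell_\theta(\boldsymbol x)/\delta\big),\qquad \varphi_\theta(\zeta):=\eta\,y\,g_\theta(\boldsymbol x).$$

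The $g_\theta$ are windowed versions of Candès's ridgelets [14].

Divide the box $[0,1]^{d-1}\times[-1,d+1]$ into cubes of side $\delta^{d+3}$. Under the reference law $Q$, the input is uniform on the centers of these cubes and the label is an independent fair sign. Let $P_\theta$ have density $1+\varphi_\theta$ with respect to $Q$. Its labels are pure noise outside one thin slab.

For a nonempty $A\subseteq\Theta$, let $p_A(\zeta)$ be the fraction of $\theta\in A$ with $|\ell_\theta(\boldsymbol x)|\le\delta$.

**Lemma 7** *For large $n$:*

*(a) $\mathbb E_Q\big(\sum_\theta\lambda_\theta g_\theta\big)^2\le C\delta\sum_\theta\lambda_\theta^2$ for all real $\lambda_\theta$;*

*(b) $\mathbb E_Q\,p_A^{\,d+1}\le C\delta/|A|$;*

*(c) $\mathbb E_Q|g_\theta|\le C\delta$, and some linear classifier $f_\theta$ has $\mathbb E_Q[f_\theta g_\theta]\ge2c_0\delta$, where $c_0>0$ depends only on $d$.*

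Part (a) limits what counters can achieve. Part (b) limits what can be achieved by storing the examples from a well-chosen region.

### B. Truncated likelihood ratios

Fix a deterministic learner with $s$ bits. In Lemmas 8–10, $\mathbb P$ and $\mathbb E$ refer to a stream drawn from $Q$.

We follow the likelihood ratio of the state and truncate it when it grows. Truncation is a device from [10], [11]. Here it is triggered by the evidence retained from dyadic time intervals, which avoids any loss in the exponent.

Let $\iota(t)$ be the largest power of two dividing $t$, and let $I_t:=\{t-\iota(t)+1,\dots,t\}$. Note that $\sum_{t\le n}|I_t|\le n\Lambda$. Starting from $L_{\theta,0}:=1$, define recursively

$$Y_{\theta,t}:=\mathbb E\Big[\sum_{i\in I_t}L_{\theta,i-1}\,\varphi_\theta(\zeta_i)\ \Big|\ Z_t\Big],$$

$$L_{\theta,t}:=\mathbb E\big[L_{\theta,t-1}(1+\varphi_\theta(\zeta_t))\,\big|\,Z_t\big]\ \mathbb 1\{Y_{\theta,t}\le1/\Lambda\}.\tag{3}$$

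Both are functions of $Z_t$.

**Lemma 8** *We have $0\le L_{\theta,t}\le2$. For every set $G$ of states,*

$$P_\theta^{\otimes n}(Z_n\in G)\le2\,\mathbb P(Z_n\in G)+4\sum_{t\le n}\mathbb P(Y_{\theta,t}>1/\Lambda).$$

### C. Few slabs can be examined at once

For a nonempty $A\subseteq\Theta$ let

$$h_{A,i}(\zeta):=\frac1{|A|}\sum_{\theta\in A}L_{\theta,i-1}\,\varphi_\theta(\zeta).$$

This function is determined before $\zeta_i$ is drawn. It is odd in $y$, and Lemmas 7(a) and 8 give

$$|h_{A,i}|\le2\eta,\qquad\int h_{A,i}^2\,dQ\le C\eta^2\delta/|A|.\tag{4}$$

The next lemma controls its large values for all $A$ simultaneously. The proof uses Maurey's sampling method, in the spirit of the restricted isometry proofs in [15], [16].

**Lemma 9** *Fix $I\subseteq\{1,\dots,n\}$, $0<a\le2\eta$ and $q>0$. With probability at least $1-n^{-4}$, every nonempty $A\subseteq\Theta$ satisfies*

$$\#\{i\in I:|h_{A,i}(\zeta_i)|\ge a\}\le C\left[\frac{|I|\,\delta}{|A|}\Big(\frac{\eta^2}{a^2}+\frac1{q^{d+1}}\Big)+\Lambda^2\Big(\frac{\eta^2q}{a^2}+\frac1q\Big)\right].$$

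**Lemma 10** *For large $n$ and every $t\le n$,*

$$\sum_{\theta\in\Theta}\mathbb P(Y_{\theta,t}>1/\Lambda)\le\eta^2\delta s\,\Lambda^{7d+7}\,|I_t|+2K\Lambda n^{-2}.$$

Up to logarithms, the learner therefore gathers appreciable evidence on at most $\eta^2\delta s$ slabs per example. With the choice (2), it reaches a vanishing fraction of the $K$ slabs.

## V. A Discarding Procedure Attaining the Limit

In this section and in the proof of Prop. 11, $\lesssim$ hides a factor $\exp\big(C\sqrt{\log(1/\varepsilon)}\big)$.

**Proposition 11** *For every $\varepsilon\in(0,1/2)$ and $M\ge1$ there is a learner with budget $\lesssim M$ that reads*

$$n\lesssim\varepsilon^{-2}+\varepsilon^{-(d+1)}M^{-\mu}$$

*examples and satisfies $\mathbb E\,R_P(\hat f)-R_P^*\lesssim\varepsilon$ for every $P$. Its output is a linear classifier.*

### A. A tree in the space of hyperplane parameters

Every linear classifier has parameters $(\boldsymbol w,b)$ on the boundary of $[-1,1]^{d+1}$. Partition this boundary into $O(1)$ relatively open simplices, called roots.

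An example *crosses* a relatively open simplex $\sigma$ if $\boldsymbol w^T\boldsymbol x+b$ is positive at one vertex of $\sigma$ and negative at another. All the classifiers in $\sigma$ agree on the examples that do not cross it, so those examples can be discarded while searching inside $\sigma$. Let $f_\sigma$ be the classifier at the barycenter of $\sigma$.

Set $J:=\lceil\sqrt{\log(1/\varepsilon)}\rceil$, $r:=\varepsilon^{-1/J}$ and $\delta_j:=r^{-j}$, so that $\delta_J=\varepsilon$. We build a hierarchy of cuttings [17] in which a node of level $j$ is crossed with probability at most $\delta_j$. With $\lambda:=C\log(1/\varepsilon)$, let

$$m_j':=\lceil16\lambda/\delta_{j+1}\rceil,\qquad m_j:=\lceil16\lambda\delta_j/\varepsilon^2\rceil\qquad(0\le j<J).$$

Note that $m_j\ge m_j'$. Two operations are applied to a node $\sigma$ of level $j<J$.

- *Splitting* uses a block of at least $m_j'$ examples. It covers $\sigma$ by $O(r^d)$ relatively open subsimplices, its children. Each child is crossed by at most a fraction $1/(8r)$ of the block's examples that cross $\sigma$.
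- *Scoring* uses a block of $m_j$ examples. For each child $\sigma'$ it computes the empirical value of $R_P(f_{\sigma'})-R_P(f_\sigma)$.

Both operations depend only on the examples that cross $\sigma$.

### B. Sharing blocks between nodes

Call level $j$ *coarse* if $\delta_j\ge\delta_*:=\varepsilon M^{(d-1)/(2d)}$, and *fine* otherwise. Put

$$\Delta_j:=\begin{cases}\delta_jM^{1/d}&\text{if $j$ is coarse,}\\ M\varepsilon^2/\delta_j&\text{if $j$ is fine.}\end{cases}$$

Let $k(j)$ be the least $k\ge0$ with $\delta_k\le\Delta_j$. Since $\Delta_j\ge\delta_j$, we have $k(j)\le j$. Nodes of level $j$ share their blocks when they have the same ancestor of level $k(j)$. Coarse levels are scored with counters, and fine levels with stored examples.

**Algorithm 1** (Discarding for non-separable data)

For each root $\sigma_0$, estimate $R_P(f_{\sigma_0})$ on $m_0$ new examples, then traverse its tree depth first. At a node $\sigma$ of level $k$:

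1. For each $j<J$ with $k(j)=k$, in increasing order:
   - If $j$ is coarse, read $m_j'$ examples and retain those crossing $\sigma$. Use them to split all level-$j$ descendants of $\sigma$. Then read $m_j$ more examples and score these descendants, with one counter per child.
   - If $j$ is fine, read $m_j$ examples and retain those crossing $\sigma$. Use them to split and score each level-$j$ descendant when it is reached.
2. If $k<J$, visit the children of $\sigma$. If $k=J$, estimate $R_P(f_\sigma)$ by adding the root estimate and the scores along the path. If this is the smallest estimate so far, save it with a copy of the data defining $\sigma$, replacing the previous copy.
3. Discard what was stored in Step 1 at $\sigma$.

Output the classifier of the saved leaf. A node counts as its own descendant. Simplices are recomputed from the retained examples when needed.

## VI. Conclusions

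For exact retraining on non-separable data, nothing can be discarded [1]. If the goal is the error exponent of batch training, then in fixed dimension $d\ge2$ the worst-case requirement is $n^{d(d-1)/(d^2+1)+o(1)}$ examples. Theorem 4 gives the loss at every smaller polynomial budget.

The two bounds differ by subpolynomial factors, and their constants depend on $d$. Closing this gap, letting $d$ grow with $n$, and allowing several passes are not treated here.

## Appendix

Besides the Chernoff and Bernstein inequalities, we use the following published results.

**(F1)** *Radon transform* [18]. Let $\mathcal RF(\boldsymbol u,v)$ be the integral of $F$ over the hyperplane $\{\boldsymbol z:\boldsymbol u^T\boldsymbol z=v\}$. Then
$$\|\mathcal RF\|_{L^{d+1}(S^{d-1}\times\mathbb R)}\le C\|F\|_{L^{(d+1)/d}(\mathbb R^d)}.$$

**(F2)** *Freedman's inequality* [19]. Suppose martingale differences are bounded by $\tau$ and their conditional variances sum to at most $V$. Then their sum exceeds $\sqrt{2Vu}+\tau u$ with probability at most $e^{-u}$.

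**(F3)** *Cutting lemma* [17]. Take $N$ hyperplanes, $r\ge1$, and a relatively open simplex of dimension at most $d$. The simplex can be covered by $O(r^d)$ relatively open subsimplices, each crossed by at most $N/r$ of the hyperplanes. This form follows by intersecting a cutting with the simplex, triangulating, and including the faces of all dimensions.

**(F4)** *Relative deviations* [20]. Consider a family of sets of VC dimension $O(1)$ and the empirical law $\hat P$ of $m$ examples. With probability at least $1-\alpha$, every set $E$ in the family satisfies
$$|\hat P(E)-P(E)|\le\sqrt{P(E)\lambda/m}+\lambda/m,$$
provided $\lambda\ge C\log(2m/\alpha)$.

**(F5)** Even without a storage limit, the minimax excess risk is at least $cn^{-1/2}$. Under the restriction $R_P^*\le\nu$, it is at least $c(\nu)n^{-1/2}$ for large $n$ [21].

**Proof (of Lemma 7)**

*(a)* Write $\theta-\bar\theta=\delta(\boldsymbol k,j)$ with $\boldsymbol k\in\mathbb Z^{d-1}$ and $j\in\mathbb Z$. Integrating first in $x_d$ gives

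$$\int g_\theta g_{\bar\theta}\,d\boldsymbol x=\delta\int\omega(\boldsymbol x')^2\,\Psi(\boldsymbol k^T\boldsymbol x'+j)\,d\boldsymbol x',\qquad\Psi(v):=\int\psi(u)\psi(u+v)\,du .$$

The function $\Psi$ is supported in $[-2,2]$, so the integral vanishes unless $|j|\le d\|\boldsymbol k\|_\infty+2$.

Up to sign, $\Psi$ is the derivative of order $2d$ of $v\mapsto\int\chi(u)\chi(u+v)\,du$. For $\boldsymbol k\ne\boldsymbol 0$, integrate by parts $2d$ times in a coordinate where $|k_i|$ is largest. This bounds the integral by $C\delta\|\boldsymbol k\|_\infty^{-2d}$. Each absolute row sum of the Gram matrix is therefore at most

$$C\delta\Big(1+\sum_{\boldsymbol k\ne\boldsymbol 0}\|\boldsymbol k\|_\infty^{1-2d}\Big)\le C\delta .$$

The products $g_\theta g_{\bar\theta}$ are $O(1/\delta)$-Lipschitz. Passing from the uniform law on the box to $Q$ thus changes each entry by $O(\delta^{d+2})$, and each row sum by $O(\delta^2)$. The Gram matrix under $Q$ consequently has operator norm at most $C\delta$.

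*(b)* Let $F$ be the sum, over $\theta\in A$, of the indicators of the boxes

$$\{\boldsymbol z:\ \|\boldsymbol z'-\boldsymbol\theta'\|_\infty\le\delta/2,\ \ |z_d-\theta_d|\le(d+2)\delta\}.$$

These boxes have bounded overlap, so $\|F\|_{(d+1)/d}^{d+1}\le C(|A|\delta^d)^d$.

Let $\boldsymbol x$ lie in the grid cube centered at the input of $\zeta$. For at least $|A|p_A(\zeta)$ elements of $A$ we have $|\ell_\theta(\boldsymbol x)|\le2\delta$. The hyperplane $\{\boldsymbol z:\boldsymbol x'^T\boldsymbol z'+z_d=x_d\}$ meets each corresponding box in area at least $\delta^{d-1}$. Hence the integral of $F$ over this hyperplane is at least $\delta^{d-1}|A|p_A(\zeta)$.

On the input box, the map from $\boldsymbol x$ to the unit normal and offset of this hyperplane is injective, with Jacobian bounded below. By (F1),

$$(\delta^{d-1}|A|)^{d+1}\,\mathbb E_Q\,p_A^{\,d+1}\le C(|A|\delta^d)^d,$$

which is (b).

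*(c)* The first claim holds because $g_\theta$ is supported in a slab of probability $O(\delta)$. Since $d\ge2$, the nonzero function $\chi^{(d-1)}$ has integral zero, so $\chi^{(d-1)}(u_0)<0$ for some $u_0\in(-1,1)$. For $f_\theta:=\operatorname{sign}(\ell_\theta-\delta u_0)$,

$$\int f_\theta g_\theta\,d\boldsymbol x=-2\delta\,\chi^{(d-1)}(u_0)\int\omega\ \ge\ c\delta .$$

The error from passing to the grid is $O(\delta^{d+2})$. ■

**Proof (of Lemma 8)** We omit $\theta$. Clearly $L_t\ge0$.

Given $Z_{t-1}$, the state $Z_t$ is independent of $\zeta_1,\dots,\zeta_{t-1}$. So for every function $W$ of these examples,

$$\mathbb E\big[\mathbb E[W\mid Z_{t-1}]\,\big|\,Z_t\big]=\mathbb E[W\mid Z_t].$$

Dropping the indicator in (3) and using this identity, induction on $t$ gives

$$L_t\le\mathbb E\Big[L_u+\sum_{i=u+1}^tL_{i-1}\varphi(\zeta_i)\ \Big|\ Z_t\Big]\qquad(0\le u\le t).$$

Take $u=t-\iota(t)$. Either $L_t=0$, or $Y_t\le1/\Lambda$ and so $L_t\le\max L_u+1/\Lambda$. Passing from $t$ to $u$ removes a 1 from the binary expansion of $t$, which has at most $\Lambda$ digits. Therefore $L_t\le2$.

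Before truncation, the right side of (3) is at most $4$ and has mean $\mathbb E L_{t-1}$. Thus

$$\mathbb E L_n\ge1-4\sum_t\mathbb P(Y_t>1/\Lambda).$$

Under $P_\theta$, the probability of moving from state $z'$ to state $z$ is $\int\mathbb 1\{F_t(z',\zeta)=z\}(1+\varphi)\,dQ$. By (3) and induction,

$$P_\theta^{\otimes n}(Z_t=z)\ge\mathbb E\big[L_t\,\mathbb 1\{Z_t=z\}\big].$$

Hence $P_\theta^{\otimes n}(Z_n\notin G)\ge\mathbb E L_n-2\,\mathbb P(Z_n\in G)$, which proves the claim. ■

**Proof (of Lemma 9)** Put $W:=\eta^2q/a^2+1/q$, so that $W\ge2\eta/a\ge1$. Let $m:=\lceil C_1\Lambda W\rceil$, with $C_1$ a large constant.

For a tuple $U\in\Theta^m$, define $h_{U,i}$ and $p_U$ by averaging over its entries. Let

$$E_{U,i}:=\{\zeta:\ |h_{U,i}(\zeta)|\ge a/2\ \text{ or }\ p_U(\zeta)\ge q/2\}.$$

This set is determined before $\zeta_i$ is drawn. Therefore $\exp\sum_{i\in I}\big(\mathbb 1\{\zeta_i\in E_{U,i}\}-2Q(E_{U,i})\big)$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-n^{-4}$,

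$$\sum_{i\in I}\mathbb 1\{\zeta_i\in E_{U,i}\}\le2\sum_{i\in I}Q(E_{U,i})+m\ln K+4\ln n\quad\text{for all }U\in\Theta^m.\tag{5}$$

Fix a stream satisfying (5), and any nonempty $A$. Draw the entries of $U$ independently and uniformly from $A$. For fixed $i$ and $\zeta$, the following three implications hold together with probability at least $1-n^{-2}$:

- if $p_A(\zeta)\ge q$, then $p_U(\zeta)\ge q/2$;
- if $p_A(\zeta)<q/4$, then $p_U(\zeta)<q/2$;
- if $p_A(\zeta)<q$, then $|h_{U,i}(\zeta)-h_{A,i}(\zeta)|\le a/4$.

The first two follow from Chernoff's bound, since $mq\ge C_1\Lambda$. In the third, the summands are bounded by $2\eta$ and have second moment at most $4\eta^2q$. Bernstein's inequality bounds its failure probability by $2\exp\big(-cma^2/(\eta^2q+\eta a)\big)\le2e^{-cm/W}$.

These implications have two consequences:

1. if $|h_{A,i}(\zeta)|\ge a$, then $\zeta\in E_{U,i}$;
2. if $|h_{A,i}(\zeta)|<a/4$ and $p_A(\zeta)<q/4$, then $\zeta\notin E_{U,i}$.

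Count the $i\in I$ for which consequence 1 fails at $\zeta_i$. To this count add, for each $i\in I$, the $Q$-measure of the set where consequence 2 fails. The total has mean at most $2/n<1$, so some $U$ makes it less than one. For this $U$, consequence 1 holds at every $\zeta_i$, and

$$\sum_{i\in I}Q(E_{U,i})\le1+\sum_{i\in I}Q(|h_{A,i}|\ge a/4)+|I|\,Q(p_A\ge q/4).$$

Bound the last two terms by Markov's inequality, using (4) and Lemma 7(b). Substituting in (5), with $\ln K\le C\Lambda$, proves the lemma. ■

**Proof (of Lemma 10)** Write $I=I_t$ and $N:=\eta^2\delta s\Lambda^{7d+7}|I|$. For each state $z$, let $A(z)$ be the set of $\theta$ with $Y_{\theta,t}>1/\Lambda$ on $\{Z_t=z\}$. The sets $A(z)$ with more than $N$ elements form a deterministic family $\mathcal A$ of size at most $2^s$.

Put $H_A:=\sum_{i\in I}h_{A,i}(\zeta_i)$. We claim that

$$\mathbb P\big(H_A\le1/(2\Lambda)\ \text{ for all }A\in\mathcal A\big)\ge1-n^{-3}.\tag{6}$$

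To prove this, split the terms of $H_A$ at the magnitude $\tau:=1/(s\Lambda^2)$.

*Small terms.* Since $h_{A,i}$ is odd in $y$, the variables $h_{A,i}(\zeta_i)\mathbb 1\{|h_{A,i}(\zeta_i)|\le\tau\}$ are martingale differences. By (4), their conditional variances sum to at most $C/(s\Lambda^{7d+7})$.

Apply (F2) with $u=2s$. The sum of the small terms is at most $C\Lambda^{-2}$ for all $A\in\mathcal A$, except with probability $2^se^{-2s}\le n^{-4}$.

*Large terms.* Let $a$ range over the $O(\Lambda)$ numbers $2^j\tau\le2\eta$, $j\ge0$. The large terms contribute at most

$$2\sum_a a\,\#\{i\in I:|h_{A,i}(\zeta_i)|\ge a\}.$$

Put $B:=\eta^2\Lambda^5$ and apply Lemma 9 with $q=a/B$. Except with probability $O(\Lambda n^{-4})$, this contribution is at most

$$C\,\frac{|I|\delta}{N}\left(\frac{\eta^2}{\tau}+B\Big(\frac B\tau\Big)^d\right)+C\Lambda^3\left(\frac{\eta^2}{B}+B\right)$$

for every $A\in\mathcal A$. Here $\eta^2/\tau=\eta^2s\Lambda^2$. Because $(\eta^2s)^d=s$, we also have $B(B/\tau)^d=\eta^2s\Lambda^{7d+5}$. The first summand is thus $O(\Lambda^{-2})$. So is the second, since $\eta\le\Lambda^{-5}$. This proves (6) for large $n$.

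*Conclusion.* Let $D$ be the event $|A(Z_t)|>N$. On $D$, the conditional expectation $\mathbb E[H_{A(Z_t)}\mid Z_t]$ is the average of $Y_{\theta,t}$ over $A(Z_t)$, and so exceeds $1/\Lambda$. Also $|H_A|\le n$. By (6),

$$\frac{\mathbb P(D)}{\Lambda}\le\mathbb E\big[H_{A(Z_t)}\mathbb 1_D\big]\le\frac{\mathbb P(D)}{2\Lambda}+n^{-2}.$$

Hence $\mathbb P(D)\le2\Lambda n^{-2}$. The sum in the lemma equals $\mathbb E|A(Z_t)|$, which is at most $N+K\,\mathbb P(D)$. ■

**Proof (of Prop. 6)** We bound the average over $\theta$. The laws $P_\theta$ do not depend on the learner, so we may fix its seed.

Call a classifier $f$ *good for* $\theta$ if $\mathbb E_Q[fg_\theta]\ge c_0\delta$. By duality, Lemma 7(a) gives $\sum_\theta(\mathbb E_Q[fg_\theta])^2\le C\delta$. So each $f$ is good for at most $C/\delta$ values of $\theta$.

Apply Lemma 8 to the set of final states whose output is good for $\theta$. With Lemma 10 and (2),

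$$\frac1K\sum_\theta P_\theta^{\otimes n}(\hat f\text{ is good for }\theta)\le C\delta^{d-1}+4\delta^{d+1}s^{1/d}n\Lambda^{7d+8}+\frac{8\Lambda}n\le C\delta^{d-1}+\frac4\Lambda+\frac{8\Lambda}n .$$

This tends to zero, uniformly in $s$.

For every $f$ we have $R_{P_\theta}(f)=\frac12-\frac\eta2\mathbb E_Q[fg_\theta]$. By Lemma 7(c), the difference $R_{P_\theta}(f)-R_{P_\theta}(f_\theta)$ is at least $c_0\eta\delta/2$ when $f$ is not good for $\theta$. It is always at least $-C\eta\delta$. For large $n$ it follows that

$$\frac1K\sum_\theta\Big(\mathbb E_{P_\theta^{\otimes n}}R_{P_\theta}(\hat f)-R_{P_\theta}(f_\theta)\Big)\ge\frac{c_0\eta\delta}{4}.\tag{7}$$

Since $\frac1d+\frac{d^2-1}{2d}=\mu$, (2) gives $\eta\delta\ge c\Lambda^{-8}(ns^\mu)^{-1/(d+1)}$. Since $\mu/(d+1)<1/2$, the initial enlargement of $s$ costs at most a further factor $\Lambda^{10}$. The support has $O(\delta^{-d(d+3)})\le n^C$ elements. ■

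**Proof (of Prop. 11)** We may assume that $\varepsilon$ is small. Splitting is possible by (F3). There are at most $C(Cr^d)^k\lesssim\delta_k^{-d}$ nodes of level $k$, so the number of blocks is $\lesssim\varepsilon^{-d}$.

Consider three families of sets:

- the examples crossing a simplex;
- the errors of a linear classifier;
- the differences of two such error sets.

Their members are Boolean combinations of boundedly many halfspaces and label conditions, so the families have VC dimension $O(1)$. Each block consists of new examples. By (F4), with probability at least $1-\varepsilon$, every block satisfies the deviation bound for all these sets. We work on this event. Outside it, the learner stops and outputs a constant classifier if it would exceed its budget.

*(a) Accuracy.* Take a block of at least $m_j'$ examples and a set $E$ in one of the families. The deviation bound gives

$$P(E)\le u,\ u\ge\delta_{j+1}\ \Longrightarrow\ \hat P(E)\le2u,\qquad\qquad P(E)>\delta_{j+1}\ \Longrightarrow\ \hat P(E)>\delta_{j+1}/2.\tag{8}$$

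Suppose a node of level $j$ is crossed with probability at most $\delta_j$. Then each child has empirical crossing frequency at most $2\delta_j/(8r)=\delta_{j+1}/4$. By (8), the child is crossed with probability at most $\delta_{j+1}$. By induction, this holds at every level.

The risk difference between a node and its child is a difference of two probabilities, each at most $\delta_j$. A block of $m_j$ examples estimates each of them within $\varepsilon/4+\varepsilon^2/(16\delta_j)\le\varepsilon/2$. So every leaf estimate is correct within $(J+1)\varepsilon$.

Every linear classifier lies in some leaf $\sigma$, and its risk is within $\delta_J=\varepsilon$ of $R_P(f_\sigma)$. The output thus has excess risk at most $(2J+3)\varepsilon$. The exceptional event adds at most $\varepsilon$ to the expectation.

*(b) Storage.* At any time, each level $j$ has data stored at no more than one node, whose level is $k=k(j)$.

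- If $j$ is coarse, (8) bounds the number of retained examples by $2\delta_km_j'\lesssim\delta_k/\delta_j\le M^{1/d}$. The number of counters is $\lesssim(\delta_k/\delta_j)^d\le M$.
- If $j$ is fine, the number of retained examples is at most $2\delta_km_j\lesssim\delta_k\delta_j/\varepsilon^2\le M$.

Counters and child indices have $O(\log(1/\varepsilon))$ bits each. Adding over the levels, the current path and the saved leaf gives budget $\lesssim M$.

*(c) Number of examples.* The root estimates use $\lesssim\varepsilon^{-2}$ examples. Level $j$ uses $\lesssim\delta_{k(j)}^{-d}\,\delta_j/\varepsilon^2$ examples. If $k(j)=0$, this is at most $\varepsilon^{-2}$.

Otherwise $\delta_{k(j)}>\Delta_j/r$, and the number is $\lesssim\Delta_j^{-d}\delta_j/\varepsilon^2$. For a coarse level,

$$\frac{\Delta_j^{-d}\delta_j}{\varepsilon^2}=\frac{\delta_j^{1-d}}{M\varepsilon^2}\le\frac{\delta_*^{1-d}}{M\varepsilon^2}=\varepsilon^{-(d+1)}M^{-\mu}.$$

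For a fine level,

$$\frac{\Delta_j^{-d}\delta_j}{\varepsilon^2}=\frac{\delta_j^{d+1}}{M^d\varepsilon^{2d+2}}\le\frac{\delta_*^{d+1}}{M^d\varepsilon^{2d+2}}=\varepsilon^{-(d+1)}M^{-\mu}.$$

Summing over the $J$ levels completes the proof. ■

**Proof (of Theorem 4)** On the support in Prop. 6, an example is described by $O(\Lambda)$ bits, uniformly in $s\le n$. On that support, a learner with budget $M=\lceil n^\beta\rceil$ is therefore a learner with $s=\lceil CM\Lambda\rceil$ bits. For $\beta<1$, Prop. 6 and (F5) give the lower bound in (1). For $\beta=1$, (F5) suffices.

For the upper bound, fix a small $\xi>0$. Apply Prop. 11 with $M=n^{\beta-\xi}$ and $\varepsilon=n^{-\rho(\beta-\xi)+\xi}$. Both $\varepsilon^{-2}$ and $\varepsilon^{-(d+1)}M^{-\mu}$ are at most $n^{1-2\xi}$. For large $n$, the learner thus needs at most $n$ examples and has budget at most $n^\beta$. Its expected excess risk is at most $\varepsilon\,n^{o(1)}$. Letting $\xi\to0$ gives (1). ■

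**Proof (of Cor. 5)** The upper bound is inherited from Theorem 4, and (F5) covers the term $n^{-1/2}$.

For the other term, give weight $\nu$ to $P_\theta$ and weight $1-\nu$ to the example $\big((0,\dots,0,d+2),+1\big)$. Every $f_\theta$ classifies this example correctly, so the best risk under the mixture is at most $\nu$. The excess risk of any $f$ under the mixture is at least $\nu\big(R_{P_\theta}(f)-R_{P_\theta}(f_\theta)\big)$.

A learner with $s$ bits for the mixture yields one for $P_\theta$. The new learner uses its seed to decide where to insert the fixed example, and it needs at most $n$ examples from $P_\theta$. Inequality (7) applies to it, so the lower bound loses only the factor $\nu$. ■
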